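# Nonnegative Example Weights Steer Deep Sigmoid Classifiers Almost Anywhere on Generic Interlaced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Online example reweighting chooses new nonnegative weights for the training examples at every step, in order to lower the loss on a clean validation set. We ask which networks such weights can produce. For linear and linearized models, all outcomes lie in an affine subspace whose dimension is at most the number $N$ of examples. We show that deep networks can behave in the opposite way.

Consider a fully connected sigmoid binary classifier with $P$ parameters and at least two hidden layers, each of width at least two. Take $N\ge d+1$ generic inputs in dimension $d\ge2$, with *interlaced* labels. This is a condition on at most four examples. For inputs of norm at most $1/2$, it holds whenever the data are not linearly separable. We prove that, from almost every initialization, SGD with a small enough learning rate can be brought arbitrarily close to **every** parameter vector, only by choosing which example to use at each step. No negative weights, duplicated inputs or new examples are needed, and $N$ does not depend on depth or width.

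We do not bound the length of these schedules. For local control with unnormalized weights, we prove that $2\lceil P/(N-d-1)\rceil+2$ full-batch steps generically suffice when $N\ge d+2$, while $P/N$ steps are necessary.

## 1. Introduction

Training sets are often imbalanced or mislabeled, and a common response is to weight their examples. Ren et al. (2018) proposed to learn the weights from a small clean validation set. They pose a bilevel problem with one weight per example, and approximate it by an online rule that recomputes the weights at every step. Later methods optimize the weights through longer stretches of training.

This approach rests on two hopes. The first is that weights are expressive enough to undo general forms of training bias. The second is that they are restrictive enough to prevent overfitting, since the model only ever moves along training gradients. Both hopes concern one object: the set of networks that some schedule of weights can produce. The analysis of Ren et al. does not describe this set. It assumes that the validation examples are in the training set, so that validation gradients are directly available.

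There are good reasons to expect the set to be small. Each step offers $N$ directions in a space of dimension $P\gg N$. Moreover, each direction is one-way, because the weights are nonnegative. When the $N$ gradients are linearly independent, some linear function of the parameters locally increases under every choice of weights. No short sequence of small steps can then be undone. An input that appears with both labels would supply a two-way direction, but generic data contain no such input.

We prove that for deep sigmoid classifiers on generic interlaced data, the reachable set is nevertheless dense in the whole parameter space (Theorem 4). So the first hope holds in the strongest form, and the second fails. If the entire schedule is optimized, the meta-objective amounts to unconstrained minimization of the validation loss. Any protection against overfitting must come from limits on how the schedule is chosen.

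The proof has two main ideas. First, negating the output layer reverses the direction of time, so any training run between two networks with zero output layer can be undone exactly. Second, we show how to drive the output layer of almost any deep sigmoid network exactly to zero. Together these make nonnegative weights as powerful as signed ones.

## 2. Related Work

Theory for reweighting in overparameterized models has mostly been negative. Byrd & Lipton (2019) observed that the effect of fixed importance weights fades during training. Zhai et al. (2023) proved that, for linear models and sufficiently wide networks, dynamic weights with positive limits give nearly the same model as unweighted training. There is no conflict with our result, since we fix the width and leave the linearized regime. Zhang et al. (2025) analyze meta-reweighting within that regime. Longer horizons for data weights are studied by Engstrom et al. (2025), Das et al. (2026) and Driss et al. (2026).

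Choosing examples to steer a learner is the subject of iterative machine teaching (Liu et al., 2017; Lessard et al., 2019), whose guarantees concern linear learners. Shumailov et al. (2021) showed empirically that data order alone can manipulate a deep network. Marcotte et al. (2023) and Zhao et al. (2025) use Lie algebras and orbits of gradient fields to find conservation laws and invariant manifolds. They allow all inputs and both signs of each gradient, whereas we have a fixed finite dataset and one sign. Controllability results for the forward pass (Cuchiero et al., 2020) concern a different system, in which the network parameters are the controls.

We borrow two classical ideas. In a reversible dynamical system, an orbit that meets the fixed set of the reversing symmetry twice is periodic (Devaney, 1976). Recurrence and a bracket condition together imply controllability (Lobry, 1974; Bonnard, 1981). We also need linear independence of the parameter derivatives of a network. Results of that kind are known (Fefferman, 1994; Fukumizu, 1996; Grohs & Trödler, 2026), and we include a short proof of the version we use.

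## 3. Steering a Network by Reweighting Examples

We first write reweighted training as a control system. We then explain how training can be undone, and finally determine the reachable set.

### 3.1 From a meta-learning objective to a control system

The network has $L\ge2$ hidden layers of widths $m_1,\dots,m_L\ge2$, and input dimension $d\ge2$:

$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l),\qquad \Phi(x,\theta)=a^\top h^L+c,$$

where $\sigma(z)=1/(1+e^{-z})$. All parameters $\theta\in\mathbb R^P$ are trained. We call $(a,c)$ the *head*, and also write it as $(W^{L+1},b^{L+1})$.

The training set is $\{(x_i,y_i)\}_{i=1}^N$ with $y_i=\pm1$. The losses are $f_i(\theta)=\ell(y_i\Phi(x_i,\theta))$, where $\ell$ is $C^2$ with $\ell'<0$, for example the logistic loss. Reweighted training is

$$\theta_{t+1}=\theta_t-\alpha\sum_{i=1}^N w_{t,i}\nabla f_i(\theta_t),\qquad w_{t,i}\ge0. \tag{1}$$

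The field $-\nabla f_i$ is a positive multiple of $V_i=y_i\nabla_\theta\Phi(x_i,\cdot)$. For small $\alpha$ we are therefore led to the system

$$\dot\theta=\sum_{i=1}^N u_i(t)V_i(\theta),\qquad u_i(t)\ge0. \tag{2}$$

We write $\theta\to\theta'$ if a piecewise constant $u$ takes $\theta$ exactly to $\theta'$ in finite time. This relation is transitive.

**Definition 1.** The training set is *interlaced* if there are indices $r,p_1,p_2,p_3$ with $y_{p_1}=y_{p_3}\ne y_{p_2}$ and

$$\tfrac12(\|x_r\|^2-1)<x_r^\top x_{p_1}<x_r^\top x_{p_2}<x_r^\top x_{p_3}.$$

Suppose that all inputs have norm at most $1/2$, and that the scores $x_1^\top x_i$ are distinct. The first inequality is then automatic. The set is interlaced unless a threshold on these scores reproduces every label. In particular, it is interlaced if it is not linearly separable, and many separable sets are interlaced too. If the labels are flipped independently with probability $\eta\le1/2$, interlacing fails with probability at most $2N(1-\eta)^N$.

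**Definition 2.** The *Lie rank* of a family of vector fields at a point is the dimension spanned there by the fields and their iterated brackets. A parameter $\theta$ is *regular* if $V_1,\dots,V_N$ have Lie rank $P$ at $\theta$.

We use three standard facts about analytic vector fields (see Agrachev & Sachkov, 2004).

- **(F1)** The Lie rank is constant along their flows (Nagano).
- **(F2)** If the Lie rank at a point is full, the set reachable from it by forward flows has nonempty interior (Krener).
- **(F3)** If the Lie rank is full on a connected open set, any two of its points are joined within it by a finite sequence of forward and backward flows (Chow–Rashevskii). The sequence can be chosen so that its endpoint is a submersion as a function of the signed durations.

The last assertion follows from Sussmann's orbit theorem. The fields transported by flows span the tangent space at the endpoint, so one appends their flows with duration zero.

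### 3.2 Undoing training with a mirror

Let $\bar\theta$ be $\theta$ with its head negated. The fixed set of this reflection is $\mathcal F=\{a=0,\ c=0\}$. Call $\theta$ *erasable* if $\theta\to p$ for some $p\in\mathcal F$.

**Lemma 1.** *If $\theta\to\theta'$, then $\bar\theta'\to\bar\theta$. If in addition $\bar\theta$ and $\theta'$ are erasable, then $\theta'\to\theta$.*

*Proof.* The reflection is orthogonal and $\Phi(x,\bar\theta)=-\Phi(x,\theta)$. Hence

$$V_i(\bar\theta)=-\overline{V_i(\theta)}. \tag{3}$$

If $\theta(t)$ solves (2) on $[0,T]$, then $\bar\theta(T-t)$ solves (2) with the nonnegative controls $u(T-t)$. This proves the first claim.

Now let $\bar\theta\to p$ and $\theta'\to q$, with $p,q\in\mathcal F$. The first claim gives $p\to\theta$, so $p\to q$. Applying it again gives $q\to p$. Thus $\theta'\to q\to p\to\theta$. ∎

This lemma holds for any smooth architecture with a scalar linear head.

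### 3.3 Erasing the output layer

To use Lemma 1 we must make all $m_L+1$ coordinates of the head vanish at once. We may have far fewer than $m_L$ examples, and the features move whenever the head does.

**Lemma 2.** *If the training set is interlaced, the erasable parameters are dense in $\mathbb R^P$.*

The proof is in Appendix A, and it uses only the examples in Definition 1. Long training on $x_r$ saturates every neuron and makes the head large. Training on a wrongly ordered pair then deepens the saturation while barely changing the head. This extra saturation lets us shrink the head without releasing the neurons. The remaining dynamics are close to an explicit system with two reversible fields, and Brouwer's theorem gives a schedule that ends with a head of exactly zero.

### 3.4 Analysis: the reachable set of reweighted training

We say that a statement holds for *generic inputs* if it holds outside a proper algebraic subset of $(\mathbb R^d)^N$ that depends only on the architecture.

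**Lemma 3.** *For $N\ge d+1$ and generic inputs, the regular parameters form a connected open set of full measure.*

The proof is in Appendix B. The condition $N\ge d+1$ cannot be dropped, since otherwise part of the first layer never moves.

**Theorem 4.** *Consider a network and loss as in Section 3.1, and an interlaced training set with $N\ge d+1$ generic inputs. Then almost every parameter is regular, and the following hold.*

1. *We have $\theta\to\theta'$ for all regular $\theta$ and $\theta'$.*
2. *Let $\theta_0$ be regular, let $\theta^*\in\mathbb R^P$ be arbitrary, and let $\epsilon>0$. For every sufficiently small $\alpha$ there are indices $i_0,\dots,i_{T-1}$ such that the iteration $\theta_{t+1}=\theta_t-\alpha\nabla f_{i_t}(\theta_t)$ satisfies $\|\theta_T-\theta^*\|<\epsilon$.*

*Proof.* By (F2) and Lemma 2, every regular point can reach an erasable point, and is therefore erasable. The regular set is preserved by the flows, by (F1), and by the reflection, by (3). Lemma 1 now shows that $\to$ is symmetric on the regular set.

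Suppose $\theta'$ is obtained from a regular $\theta$ by flowing backward along $V_i$. Then $\theta'\to\theta$, and hence $\theta\to\theta'$. So the endpoint of any sequence of forward and backward flows is reachable. Lemma 3 and (F3) give part 1.

For part 2, take a trajectory of (2) from $\theta_0$ to a regular point within $\epsilon/2$ of $\theta^*$. Divide $u_i$ by $|\ell'(y_i\Phi(x_i,\theta))|$ and reparametrize time. The trajectory then solves $\dot\theta=-\sum_iw_i(s)\nabla f_i$, with piecewise continuous weights that sum to one.

Choose the indices by rounding, so that

$$\alpha\,\#\{t'<t:i_{t'}=i\}=\int_0^{\alpha t}w_i(s)\,ds+O(\alpha)$$

for all $i$ and $t$. Summation by parts and Grönwall's inequality show that the iterates converge uniformly to the trajectory as $\alpha\to0$. ∎

Theorem 4 gives no bound on $T$. For local control we can determine the horizon up to a constant factor once $N\ge2d+2$. The next result allows arbitrary labels and learning rates, and is proved in Appendix C.

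**Theorem 5.** *Consider a network and loss as in Section 3.1. Let $N\ge d+2$, and fix any labels and any $\alpha>0$. If*

$$T\ \ge\ 2\left\lceil\frac{P}{N-d-1}\right\rceil+2,$$

*then the Jacobian $\partial\theta_T/\partial w$ of (1) has rank $P$ for almost all inputs, initializations and weights $w\in(0,\infty)^{TN}$. If $T<P/N$, it never has rank $P$.*

## 4. Consequences and Discussion

The first three points below are under the hypotheses of Theorem 4.

**Training bias does not limit the outcome.** The closure of the set of trained networks is $\mathbb R^P$, whatever the labels are. They may be mostly wrong, or one class may have a single example. Some schedule still approximates the best network for the clean distribution.

**The full meta-objective does not regularize.** For any continuous validation loss $G$, the infimum of $G(\theta_T)$ over learning rates and schedules is $\inf_\theta G(\theta)$. The validation examples need not be in the training set. Every network that fits them can be approximated, including any that generalizes badly. An explanation of the success of the one-step rule must therefore use more than the fact that it follows nonnegative combinations of training gradients.

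**Online and static weights differ in kind.** For fixed $\theta_0$ and $\alpha$, constant normalized weights produce a countable union of smooth images of a simplex. This is a null set when $N\le P$. The online formulation was introduced to approximate the static one, but it removes its constraint.

**A moderate horizon sees every direction.** In the setting of Theorem 5, the meta-gradient $(\partial\theta_T/\partial w)^\top\nabla G(\theta_T)$ vanishes at a generic schedule only if $\nabla G(\theta_T)=0$. The one-step meta-gradient ignores a subspace of dimension at least $P-N$.

**Limitations.** The schedules of Theorem 4 depend on the initialization and pass through extreme saturation, so they are not a practical algorithm. Theorem 5 concerns rank and says nothing about conditioning. We do not treat multiclass losses, momentum or weight decay. The proof of Lemma 2 uses the positivity and exponential tails of the sigmoid, and does not cover tanh or ReLU.

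## 5. Conclusion

On generic interlaced data, nonnegative example weights can take a deep sigmoid binary classifier from almost any initialization to any neighborhood of any target. The reason is a reflection symmetry that makes training globally reversible, even where it is locally one-way. It remains open which targets can be reached by schedules of polynomial length, and for which other architectures the head can be erased.

## A. Erasing the head

This appendix proves Lemma 2. Let $\omega$ denote all parameters outside the head. Put

$$\delta^l_k=\frac{\partial\Phi}{\partial z^l_k}=\sigma'(z^l_k)\gamma^l_k,\qquad \gamma^l_k=\sum_jW^{l+1}_{jk}\delta^{l+1}_j,\qquad \delta^{L+1}=1.$$

By (3), reflecting a trajectory without reversing time gives a trajectory for the opposite labels. We may therefore assume $y_r=+1$.

In Steps 1–3, $\theta(t)$ solves $\dot\theta=\nabla\Phi(x_r,\theta)$, and all activations are evaluated at $x_r$. The parameters grow at most polynomially, by induction from the top layer, so the solution exists for all $t\ge0$.

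**Step 1: every neuron saturates.** We show by downward induction on $l$ that each $\delta^l_k$ is eventually positive and has infinite integral. This is clear for $l=L+1$.

Assume it for layer $l+1$, and start from a time after which all $\delta^{l+1}_j$ are positive. The outgoing weights $v=(W^{l+1}_{jk})_j$ of neuron $k$ satisfy $\dot v=h^l_k\delta^{l+1}$. Since $\sigma'\le\sigma$, the negative parts satisfy

$$(\delta^l_k)^-\le h^l_k\sum_jv_j^-\delta^{l+1}_j=-\frac{d}{dt}\frac{\|v^-\|^2}{2}.$$

So $(\delta^l_k)^-$ is integrable.

For $l\ge2$ we have $\dot b^l_k=\delta^l_k$ and $\dot W^l_{ki}=\delta^l_kh^{l-1}_i$, with $0<h^{l-1}_i<1$. These parameters are thus bounded below, and so is $z^l_k$. For $l=1$ the same bound on $z^1_k$ follows from $\dot z^1_k=(1+\|x_r\|^2)\delta^1_k$.

Hence $h^l_k$ stays away from zero, every $v_j\to\infty$, and $\delta^l_k$ is eventually positive. If its integral were finite, $z^l_k$ would be bounded. Then $\delta^l_k$ would eventually exceed a constant multiple of $\sum_j\delta^{l+1}_j$, a contradiction. This completes the induction. It follows that every $z^l_k\to\infty$.

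**Step 2: rates.** Since all activations tend to $1$, l'Hôpital's rule gives $W^l_{jk}/b^l_j\to1$ for $2\le l\le L+1$. Consequently $\gamma^l_k/\gamma^l_1\to1$. Eventually all preactivations increase, and $\dot z^l_k\ge\delta^l_k$. The identity

$$\frac{d}{dt}\frac{\|v\|^2}{2}=(1+e^{z^l_k})\,\delta^l_k \tag{4}$$

then gives $\|v\|^2=O(e^{z^l_k})$. Thus $W^{l+1}_{jk}\sigma'(z^l_k)\to0$, and so $\|\delta^l\|=o(\|\delta^{l+1}\|)$.

Put $n_1=1+\|x_r\|^2$, and $n_l=1+m_{l-1}$ for $l\ge2$. Upward induction on $l$ gives

$$\dot z^l_k=n_l\delta^l_k+o(\|\delta^l\|),\qquad \delta^l_k=(1+o(1))\,\gamma^l_1e^{-z^l_k}.$$

So for almost every $t$, the spread $s=\max_kz^l_k-\min_kz^l_k$ satisfies

$$\dot s\le\gamma^l_1e^{-\min_kz^l_k}\,\bigl(n_le^{-s}-n_l+o(1)\bigr).$$

The prefactor has infinite integral, so $s\to0$. Hence $\delta^l_k/\delta^l_1\to1$ and $\dot z^l_k\sim n_l\delta^l_k$.

Put $B_l=b^l_1(t)$. Using (4) once more, we obtain

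$$W^l_{jk}\sim b^l_j\sim B_l\to\infty\quad(2\le l\le L+1),\qquad e^{z^l_k}\asymp B_{l+1}^2\quad(1\le l\le L). \tag{5}$$

In particular, $a_j\sim c\sim t$ and $\dot c-\dot a_j=1-h^L_j=O(t^{-2})$. So $a_j-c$ has a finite limit $\kappa_j$.

**Step 3: the $\kappa_j$ are distinct for a dense set of initial points.** Put

$$I(t)=\sum_{l\le L}\sum_{j,k}\delta^{l+1}_j\sigma'(z^l_k).$$

By (5), each term is eventually $O\bigl(\dot b^{l+1}_j/(b^{l+1}_j)^2\bigr)$, so $I$ is integrable.

Fix an open set $U$ of initial points and a small $\epsilon_0>0$. For an integer $t_0$, let $U_{t_0}\subset U$ consist of the points for which $\int_{t_0}^\infty I\le\epsilon_0$ and, for all $t\ge t_0$ and $l\le L$,

$$W^{l+1}_{jk}\ge0,\qquad z^l_k\ge0,\qquad W^{l+1}_{jk}\sigma'(z^l_k)\le1.$$

These sets are relatively closed and cover $U$. By Baire's theorem, some $U_{t_0}$ has interior. Along its trajectories, for $t\ge t_0$, we have $\|\nabla z^l_k\|\le C$, where $C$ depends only on the architecture and $x_r$. The Hessian is

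$$\nabla^2\Phi=\sum_{l,k}\gamma^l_k\sigma''(z^l_k)\nabla z^l_k(\nabla z^l_k)^\top+\sum_{l,j,k}\delta^{l+1}_j\sigma'(z^l_k)\Bigl(\nabla W^{l+1}_{jk}(\nabla z^l_k)^\top+\nabla z^l_k(\nabla W^{l+1}_{jk})^\top\Bigr).$$

The first sum is negative semidefinite, and the second has norm at most $2CI$. A solution of the variational equation $\dot\xi=\nabla^2\Phi\,\xi$ therefore satisfies

$$\|\xi(t)\|\le e^{2C\epsilon_0}\|\xi(t_0)\|,\qquad |\dot\xi_{a_j}|\le CI\|\xi\|.$$

Take $\xi_{a_j}(t_0)=j$, with all other coordinates zero. If $\epsilon_0$ was chosen small enough, then $|\xi_{a_j}(t)-j|\le1/4$ for all $t\ge t_0$.

The time-$t_0$ image of the interior of $U_{t_0}$ is open, so it contains a segment in this direction. Along the segment, each $\kappa_j-\kappa_{j'}$ with $j\ne j'$ is strictly monotone. Hence the $\kappa_j$ are distinct at all but finitely many of its points.

It remains to show that an initial point with distinct $\kappa_j$ is erasable. We stop the flow at a large time $t$, and continue with the examples $p_1,p_2,p_3$. From now on, dots refer to the time of this continuation.

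**Step 4: two effective vector fields.** Fix $R$. Consider states with $\|\omega-\omega(t)\|\le R$ and an arbitrary head. All $o(1)$ terms below tend to zero uniformly over these states as $t\to\infty$. Constants written $C$ do not depend on $R$, and bounds involving them hold once $t$ is large in terms of $R$.

Let $\Lambda$ be $z^1_1(x_r)$ at time $t$, and define

$$\lambda(x)=\frac{1+x_r^\top x}{1+\|x_r\|^2},\qquad \zeta^l_j=b^l_j+\sum_kW^l_{jk}\quad(2\le l\le L).$$

For each of the three examples, interlacing gives $\lambda(x)>1/2$. Up to time $t$, each first-layer row moved along $(x_r,1)$, so $z^1_k(x)=\lambda(x)\Lambda+O(1)$. As $B_2\asymp e^{\Lambda/2}$, we get $B_2(1-h^1_k(x))=o(1)$.

Suppose that $B_l(1-h^{l-1}_k(x))=o(1)$ for all $k$. Then $z^l_j(x)=\zeta^l_j-o(1)$. The same relation holds for $x_r$ at $\theta(t)$, and $\zeta^l_j$ differs from its value there by $O(R)$. By (5), $e^{z^l_j(x)}\asymp B_{l+1}^2$, so the induction continues. Therefore

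$$z^l_j(x)=\zeta^l_j-o(1),\qquad \|\nabla_\omega z^l_j(x)\|\le C\qquad(2\le l\le L). \tag{6}$$

Now take two consecutive examples $x,x'$ of the triple, so that $\lambda(x)<\lambda(x')$. Put $\Delta^l=h^l(x')-h^l(x)$. We claim that

$$\Delta^l_j>0,\qquad \|\nabla_\omega\log\Delta^l_j\|\le C.$$

For $l=1$ this follows from $1-h^1_j(x')=o(1-h^1_j(x))$. For $l\ge2$, write $\Delta^l_j=S_jA_j$, where

$$S_j=\sum_kW^l_{jk}\Delta^{l-1}_k,\qquad A_j=\int_0^1\sigma'\bigl((1-s)z^l_j(x)+sz^l_j(x')\bigr)\,ds.$$

The sum $S_j$ has positive terms with bounded logarithmic gradients. The logarithmic gradient of $A_j$ is bounded by (6), because $\sigma''/\sigma'=1-2\sigma$. This proves the claim.

Take $l=L$, and write $\zeta_j=\zeta^L_j$ and $n=n_L$. By (5) and (6), $S_j/S_1=1+o(1)$ and $A_j=(1+o(1))e^{-\zeta_j}$. Consider any of the $n$ incoming parameters of neuron $j$. The derivative of $\log S_j$ with respect to it is $o(1)$, and that of $\log A_j$ is $-1+o(1)$. The other rows of layer $L$ do not affect $\Delta^L_j$.

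Let $K>1$ be a constant to be fixed below. Put $E^\circ=Ke^{\zeta_1(t)}$ and $E_j=e^{\zeta_j}/E^\circ$. Under the field $(E^\circ/S_1)(\nabla\Phi(x')-\nabla\Phi(x))$, we have shown that

$$\dot a_j=\frac{1+o(1)}{E_j},\qquad \dot c=0,\qquad \dot E_j=-(1+o(1))\,na_j,\qquad \|\dot\omega\|\le C\sum_j\frac{|a_j|}{E_j}. \tag{7}$$

The examples $x$ and $x'$ have opposite labels. Equal controls on them in (2) give this field times the label of $x'$, up to a change of time. Since $y_{p_2}=-y_{p_3}$, the pairs $(p_1,p_2)$ and $(p_2,p_3)$ realize (7) with both signs.

A single example of the triple, with label $\pm1$, gives

$$\dot c=\pm1,\qquad |\dot a_j-\dot c|\le\frac{C}{E^\circ E_j},\qquad \|\dot\omega\|\le C\sum_j\frac{|a_j|}{E^\circ E_j}. \tag{8}$$

So, on compact sets of $(a,c,E)$ with all $E_j>0$, we can follow either sign of

$$X=\partial_c+\sum_j\partial_{a_j},\qquad Q=\sum_j\Bigl(\frac1{E_j}\partial_{a_j}-na_j\partial_{E_j}\Bigr)$$

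with error $o(1)$. While we do so, $\|\dot\omega\|$ is bounded independently of $R$.

**Step 5: shrinking the head.** At $\theta(t)$ we have $a_j\sim t$ and $E_j=1/K+o(1)$. Follow the negative of (7) for time $(1-1/K)/(nt)$. This gives $E_j=1+o(1)$. It changes the head by $O(K/t)$ and moves $\omega$ by at most $CK$.

Next, train on a negatively labeled example of the triple until $c=0$. This takes time $(1+o(1))t$. By (5), $E^\circ\ge Kt^2/C$. As long as all $E_j\ge1/2$, (8) shows that $a_j-c$ changes by $O(1/t)$, and that $\omega$ moves by at most $C/K$, where $C$ does not depend on $K$. Fix $K$ large enough that this keeps every $E_j$ strictly between $1/2$ and $2$.

Along a sequence of stopping times $t\to\infty$, the resulting values of $(a,c,E)$ converge to a point $(\kappa,0,E^*)$.

**Step 6: reaching zero exactly.** We have $[X,Q]=-n\sum_j\partial_{E_j}$. Repeated brackets of this field with $Q$ give nonzero multiples of $\sum_jE_j^{-k}\partial_{a_j}$ for all $k\ge2$. Where the $E_j$ are distinct, these fields span all the $\partial_{a_j}$, by Vandermonde's determinant. Then $X$ supplies $\partial_c$, and $[\partial_{a_j},Q]=-n\partial_{E_j}$ supplies the rest.

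So $X$ and $Q$ have full Lie rank on each convex region defined by a strict ordering of the $E_j$. Each such region contains points with zero head. Because the $\kappa_j$ are distinct, a short flow along $Q$ takes $(\kappa,0,E^*)$ into one of these regions.

By (F3) and the implicit function theorem, there is a continuous family of schedules for $\pm X,\pm Q$ with the following property. It is indexed by $v$ in a small closed ball $\mathcal B\subset\mathbb R^{m_L+1}$ centered at $0$, and schedule $v$ ends with head exactly $v$.

Run these schedules in the true system, using (7) and (8). Choose $R$ larger than the bound on the total motion of $\omega$ in Steps 5 and 6. This is possible because that bound does not depend on $R$. The final head is $v+e_t(v)$, where $e_t$ is continuous. By Grönwall's inequality, $e_t\to0$ uniformly along our sequence of stopping times.

For large $t$, the map $-e_t$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding schedule ends in $\mathcal F$. ∎

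## B. The regular set is connected

This appendix proves Lemma 3. Labels do not affect the Lie rank, so we use the fields $\nabla\Phi(x_i,\cdot)$.

Put $m=m_1$ and $\tilde x=(x,1)$. Write $\Phi(x,\theta)=g(\tilde W\tilde x,\vartheta)$, where $\tilde W=(W^1,b^1)$ and $\vartheta$ holds the remaining parameters. Let $\delta=\nabla_zg$ and $\psi=\nabla_\vartheta g$.

Call $\vartheta$ *good* if every hidden neuron has a nonzero outgoing weight, and the rows of each of $W^2,\dots,W^L$ are linearly independent over $\mathbb Q$. All widths are at least two. So the other values of $\vartheta$ lie in the hyperplanes $\{a_j=0\}$ and in countably many subspaces of codimension at least two.

We use the following theorem of Ax (1971). *If analytic functions $z_1,\dots,z_j$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(z_1,\dots,z_j,e^{z_1},\dots,e^{z_j})$ has transcendence degree at least $j+1$ over $\mathbb C$.*

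**Lemma 6.** *Let $\vartheta$ be good, let $b\in\mathbb R^m$, and let $\beta\in\mathbb R^m$ have coordinates independent over $\mathbb Q$. Then the coordinates of $\delta(b+s\beta)$, $s\,\delta(b+s\beta)$ and $\psi(b+s\beta)$ together form a linearly independent family of functions of $s$.*

*Proof.* Feed $b+s\beta$ to $g$, and number the hidden neurons layer by layer. We first show by induction that $s,h_1,\dots,h_j$ are algebraically independent.

The preactivations $z_1,\dots,z_j$ are affine in $s,h_1,\dots,h_{j-1}$, with coefficient vectors that are independent over $\mathbb Q$. By the induction hypothesis, they are independent over $\mathbb Q$ modulo constants. The field in Ax's theorem lies in $\mathbb C(s,h_1,\dots,h_j)$, which completes the induction.

A linear relation among the stated functions is a variation of $(b,\beta,\vartheta)$ under which the derivative of the output vanishes for all $s$. Denote derivatives along it by dots. If $\dot z^{l+1}\equiv0$, then for each $j$,

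$$0=\dot b^{l+1}_j+\sum_k\Bigl(\dot W^{l+1}_{jk}h^l_k+W^{l+1}_{jk}\,\dot z^l_k\,\bigl(h^l_k-(h^l_k)^2\bigr)\Bigr).$$

Each $\dot z^l_k$ is a polynomial in $s$ and the activations of earlier layers. We may therefore compare coefficients in the $h^l_k$. This gives $W^{l+1}_{jk}\dot z^l_k=0$, $\dot W^{l+1}=0$ and $\dot b^{l+1}=0$. Since $\vartheta$ is good, $\dot z^l\equiv0$. Descending to the first layer gives $\dot b+s\dot\beta\equiv0$, so the variation is zero. ∎

**Two examples.** Now let $z_i=\tilde W\tilde x_i\in\mathbb R^m$ and $\Gamma_{ij}=\tilde x_i^\top\tilde x_j$, and put $\pi(\theta)=(z_1,z_2,\vartheta)$. Under $\pi$, the fields of the first two examples become

$$Y_i=\bigl(\Gamma_{1i}\delta(z_i),\ \Gamma_{2i}\delta(z_i),\ \psi(z_i)\bigr),\qquad i=1,2.$$

Fix a good $\vartheta_0$. By Lemma 6, the coordinates of $\delta$ are linearly independent analytic functions. So there is a $b$ for which $\beta=\delta(b)$ has coordinates independent over $\mathbb Q$.

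Determinants of brackets at $(b,b,\vartheta_0)$ are polynomials in $(\Gamma_{11},\Gamma_{12},\Gamma_{22})$. To find a nonzero one, we may evaluate at $(0,1/\epsilon,0)$, although this is not a Gram matrix. Multiply the fields by $\epsilon$ and substitute $\vartheta=\vartheta_0+\epsilon\tau$. As $\epsilon\to0$, they converge with all derivatives to

$$\hat Y_1=(0,\delta(z_1),\psi(z_1)),\qquad \hat Y_2=(\delta(z_2),0,\psi(z_2)),$$

where $\delta$ and $\psi$ are now evaluated at $\vartheta_0$.

The flow of $\hat Y_2$ is $(z_1+s\delta(z_2),\,z_2,\,\tau+s\psi(z_2))$. At $(b,b,0)$, the pullback of $\hat Y_1$ along this flow is

$$\bigl(-sH\delta,\ \delta,\ \psi-sJ\delta\bigr),$$

where $H=D_z\delta(b)$, $J=D_z\psi(b)$, and $\delta,\psi$ are evaluated at $b+s\beta$. Its Taylor coefficients in $s$ are multiples of iterated brackets.

A covector $(\nu_1,\nu_2,\nu_\tau)$ that annihilates all brackets therefore annihilates this curve. Lemma 6 gives $\nu_2=0$ and $\nu_\tau=0$. Exchanging the two fields gives $\nu_1=0$. So the Lie rank is full in the limit, and hence for small $\epsilon$.

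Thus some determinant is a nonzero polynomial in $\Gamma$. Since $d\ge2$, the attainable triples $(\Gamma_{11},\Gamma_{12},\Gamma_{22})$ contain an open set. For generic $x_1,x_2$, the fields $Y_1,Y_2$ therefore have full Lie rank outside a proper analytic set $Z_{12}$.

**The other examples.** We use the following observation. For every $z$, the vectors $\delta(z,\vartheta)$ span $\mathbb R^m$ as $\vartheta$ ranges over any open set. By analyticity it suffices to check this over all $\vartheta$. To do so, take $W^2$ with one positive column and the others zero, and take all later weights positive.

Suppose $\pi(\theta)\notin Z_{12}$. Near $\theta$, consider combinations of the fields and their brackets with analytic coefficients. This module is closed under brackets. The first two fields take values in a fixed subspace, on which $\pi$ is an isomorphism, so the module contains every $\partial_{\vartheta_p}$.

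It therefore contains the first-layer fields $\partial_\vartheta^{\,\mu}\delta(z_i,\vartheta)\,\tilde x_i^\top$ for all $i$ and all multi-indices $\mu$. The generic $\tilde x_i$ span $\mathbb R^{d+1}$. By the observation, these fields span all first-layer directions, so $\theta$ is regular.

The set $Z$ of nonregular points is thus a closed analytic subset of $\pi^{-1}(Z_{12})$. In particular it has measure zero.

**No separating hypersurface.** The complement of a closed analytic set of codimension at least two is connected. So suppose that $\dim Z=P-1$.

Stratify $Z$ and $Z_{12}$. There is a point near which both $Z$ and $\pi^{-1}(Z_{12})$ equal $\pi^{-1}(S)$, for an analytic hypersurface $S$ with unit normal $(\nu_1,\nu_2,\nu_\vartheta)$. By (F1), all the fields are tangent to $Z$. Hence

$$(\Gamma_{1i}\nu_1+\Gamma_{2i}\nu_2)^\top\delta(z_i,\vartheta)+\nu_\vartheta^\top\psi(z_i,\vartheta)=0\qquad\text{for all } i. \tag{9}$$

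No open piece of $S$ lies in $\{a_j=0\}$, because $\partial\Phi/\partial a_j>0$. By Baire's theorem, the points with good $\vartheta$ are dense in $S$.

For generic inputs, $z_3$ can vary over an open set while $\pi(\theta)$ stays fixed. So (9) with $i=3$ holds for every $z_3$. By Lemma 6 and continuity,

$$\nu_\vartheta=0,\qquad \Gamma_{13}\nu_1+\Gamma_{23}\nu_2=0\qquad\text{on } S.$$

Locally, then, $\vartheta$ can vary freely in $S$ without changing the normal. Now (9) with $i=1$ and the observation give $\Gamma_{11}\nu_1+\Gamma_{12}\nu_2=0$. Generically $\Gamma_{11}\Gamma_{23}\ne\Gamma_{12}\Gamma_{13}$, so the normal vanishes. This is a contradiction. ∎

## C. The horizon for local control

This appendix proves Theorem 5, in the notation of Appendix B. The lower bound holds because the Jacobian has $TN$ columns.

For the upper bound, put $u_{t,i}=-\alpha w_{t,i}y_i\ell'(y_i\Phi(x_i,\theta_t))$. This is a triangular $C^1$ diffeomorphism of $\mathbb R^{TN}$, and it turns (1) into

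$$\theta_{t+1}=\theta_t+\sum_iu_{t,i}\nabla\Phi(x_i,\theta_t).$$

The minors of $\partial\theta_T/\partial u$ are analytic in the inputs, $\theta_0$ and $u$. It suffices to find one point of rank $P$, and the signs of $u$ at that point are unrestricted. Let $k=\lceil P/(N-d-1)\rceil$. We may take $T=2k+2$, since further steps can have $u=0$.

**The base point.** Take $W^1=0$, $b^1=b$ and $\vartheta=\vartheta_0$, with $\beta=\delta(b)$ as in Appendix B. Split the gradient into its $W^1$ part $\delta x^\top$ and the rest, $\chi=(\delta,\psi)\in\mathbb R^{P-md}$. Write $\delta[\tau]$ and $\chi[\tau]$ for the values at $b+\tau\beta$.

Let $x_N=e_1$ be the only example with nonzero controls. For $\lambda>1$ and large $R$, prescribe its cumulative controls $U_t=\sum_{t'<t}u_{t',N}$ by

$$U_t=\lambda^t/R^2,\qquad U_{k+1+t}=\lambda^t/R\qquad(1\le t\le k+1).$$

Then $\theta_t=\theta_0+O(U_t)$, and

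$$W^1_t=U_t\beta e_1^\top+O(U_t^2),\qquad M_t:=\frac{\partial\theta_t}{\partial\theta_0}=I+U_t\nabla^2\Phi(e_1,\theta_0)+O(U_t^2).$$

After multiplication by $M_T^{-1}$, column $(t,i)$ of the Jacobian is $M_{t+1}^{-1}\nabla\Phi(x_i,\theta_t)$.

**The other examples.** These are of two kinds. In both cases $\rho>0$, $1\le t\le k$ and $\tau=\lambda^t\rho$.

- Let $x=R^2\rho v$, where $v$ belongs to a basis of $\mathbb R^d$ whose vectors all have first coordinate $1$. At step $t$, its column is $\bigl(R^2\rho\,\delta[\tau]v^\top+O(1),\ O(1)\bigr)$.
- Let $x=R\rho e_1$. At step $k+1+t$, its column is $\bigl(R\rho\,\delta[\tau]e_1^\top+O(1),\ \chi[\tau]-\lambda\tau D_z\chi(b)\,\delta[\tau]+o(1)\bigr)$.

Divide the $W^1$ rows by $R$, and also divide the columns of the first kind by $R$. As $R\to\infty$, the matrix tends to a block triangular one. It has rank $P$ provided that two conditions hold. For each $v$, the sampled values of $\delta[\tau]$ must span $\mathbb R^m$. The sampled values of $\chi[\tau]-\lambda\tau D_z\chi(b)\,\delta[\tau]$ must span $\mathbb R^{P-md}$.

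**Counting.** At $\lambda=1$, each of these two curves has linearly independent coordinates, by Lemma 6. Both Wronskians are therefore nonzero at some $\tau_0>0$.

Divided differences converge to derivatives as $\lambda\to1$. So for $\lambda$ close to $1$, the values of either curve at $\tau_0\lambda,\dots,\tau_0\lambda^q$ span its ambient space, where $q$ is the dimension of that space. These points are covered by $\lceil q/k\rceil$ examples, with $\rho=\tau_0,\tau_0\lambda^k,\tau_0\lambda^{2k},\dots$. The total number of examples used is

$$1+d\left\lceil\frac mk\right\rceil+\left\lceil\frac{P-md}{k}\right\rceil<\frac Pk+d+2\le N+1.$$

So $N$ examples suffice. Fixing such a $\lambda$ and taking $R$ large gives a point of rank $P$. ∎
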